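\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rad}{\mathfrak{R}}

\title{How Well Can GANs Learn Against an Arbitrary Discriminator:\\ A Product Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang (2017) bounded the error of learning an $\alpha$-smooth density against $\beta$-smooth discriminators. For $\beta<d/2$ the optimal rate is now known to be $n^{-(\alpha+\beta)/(2\alpha+d)}$. We show that this rate is one case of a product formula that needs no smoothness on either side. If a family of distributions can be learned to Hellinger accuracy $\sqrt{k/n}$, then against any bounded discriminator class $\F$ it can be learned to accuracy $C\sqrt{k/n}\,\Rad_k(\F)$, where $\Rad_k(\F)$ is the Rademacher complexity of $\F$ on $k$ points. The constant is universal, there is no logarithmic factor, and the bound is sharp for every $\F$ and all $k\le n$. The estimator is a GAN that quantizes the discriminator instead of smoothing the data, and it chooses $k$ by itself. Every estimator that ignores the discriminator class is polynomially slower. The key step shows that the Rademacher complexity of $N$ functions is determined, at all larger sample sizes, by its value on $\log N$ points.
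\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) \cite{goodfellow,arjovsky} fits a distribution by making it hard to tell apart from the data. Write $\mu f=\int f\,d\mu$. A \emph{discriminator class} $\F$ defines the loss
\[
 d_\F(\mu,\nu)=\sup_{f\in\F}|\mu f-\nu f|,
\]
and the GAN returns the member of a \emph{generator class} $\mu_G$ that is closest in this loss to an estimate of the target $\nu$. The Wasserstein, total variation, kernel and neural network distances all have this form. We study the statistical error of the procedure and leave its optimization aside.

Liang \cite{liang17} took the density of $\nu$ in a Sobolev ball $W^{\alpha,2}$ on $[0,1]^d$, took $\F$ to be a Sobolev ball $W^{\beta,2}$, and trained the GAN on a smoothed empirical measure. His main theorem \cite[Theorem 2.2]{liang17} gives the rate $n^{-(\alpha+\beta)/(2(\alpha+\beta)+d)}$, against a lower bound of $n^{-(\alpha+\beta)/(2\alpha+d)}$. Singh et al.\ \cite{singh} and Liang \cite{liang21} showed that the lower bound is the true rate when $\beta<d/2$. They also treated other pairs of classes described by coefficients in a common orthonormal basis. The theory has since been extended to Besov balls \cite{uppal}, to Wasserstein losses \cite{nwb}, including the critical planar case \cite{park}, and, up to logarithms, to H\"older losses on manifolds and to neural generators \cite{tang,stephanovitch}.

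In these works the discriminators are smooth in the same sense as the density. Both have little energy at high frequencies, so discarding those frequencies costs a product of two small terms. This argument is unavailable when the discriminators act through an irregular feature map, or when the density is simple for some reason other than smoothness. The rate itself, however, can be written as
\begin{equation}\label{eq:factor}
 n^{-\frac{\alpha+\beta}{2\alpha+d}}=\sqrt{\frac kn}\times k^{-\frac\beta d},
 \qquad k=n^{\frac d{2\alpha+d}}.
\end{equation}
The first factor is the classical rate of density estimation, and $k$ is the effective number of parameters. The second is the error, against $\beta$-H\"older discriminators, of an empirical measure with only $k$ points. Neither factor refers to a basis. We prove that this factorization holds for all models and all bounded discriminator classes.

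\subsection{Contributions}

Let $H$ be the Hellinger distance and $\Rad_k(\F)$ the worst-case Rademacher complexity on $k$ points (Definition~\ref{def:rad}).

\medskip
\noindent\textbf{A product formula.}\quad
Given any pilot distribution $\bar\mu$ and $2n$ observations, we construct a GAN estimator $\tilde\mu_n$ such that, for \emph{every} distribution $\nu$,
\[
 \E\, d_\F(\tilde\mu_n,\nu)-\inf_{\mu\in\mu_G}d_\F(\mu,\nu)
 \le C\min_{1\le k\le n}\Rad_k(\F)\Big(H(\bar\mu,\nu)+\sqrt{k/n}\Big)
\]
(Theorem~\ref{thm:main}). The constant is universal. The sample space is arbitrary, and no smoothness, convexity or bound on a density is assumed. Hence any model with Hellinger rate $\sqrt{k/n}$ has adversarial rate at most $C\sqrt{k/n}\,\Rad_k(\F)$. For every $\F$, $k$ and $n$, some such model attains this order (Theorem~\ref{thm:lower}).

\medskip
\noindent\textbf{Sobolev densities against all discriminators.}\quad
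For densities in $W^{\alpha,2}(L)$ we obtain the rate
\[
 n^{-\frac\alpha{2\alpha+d}}\;\Rad_{k_n}(\F),\qquad k_n=\big\lceil n^{\frac d{2\alpha+d}}\big\rceil
\]
(Theorem~\ref{thm:sobolev}). The optimal rate \eqref{eq:factor} therefore holds for every class with $\Rad_k(\F)\lesssim k^{-\beta/d}$, even if its members are nowhere continuous. The theorem also covers the unbounded ball $W^{\beta,2}$, so it contains the main theorem of \cite{liang17} in its later, sharp form. For every $\F$, the displayed rate is the exact minimax rate under the least favorable relabeling of the sample space.

\medskip
\noindent\textbf{Smoothing cannot give these rates.}\quad
Fix any estimator that does not depend on the discriminator class, such as a series, kernel or wavelet estimator. Adding one bounded function to $W^{\beta,2}$ can slow it down by a power of $n$ (Theorem~\ref{thm:blind}). The rate of our estimator does not change.

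\medskip
\noindent\textbf{Few functions need few points.}\quad
For a class $\G$ of at most $e^k$ functions, we prove that $\sqrt n\,\Rad_n(\G)\le C\sqrt k\,\Rad_k(\G)$ for all $n$ (Theorem~\ref{thm:few}). This inequality keeps the product formula free of logarithms.

\medskip
For the Sobolev pair itself the exponent in \eqref{eq:factor} is known, and we claim no novelty there. Our optimality statements hold for each $\F$ in the worst case over models or relabelings; a particular pair of model and discriminator class may be easier. We make no claim of computational efficiency.

\subsection{Preliminaries}

Let $\X$ be a measurable space. A discriminator class is a nonempty, uniformly bounded set $\F=-\F$ of measurable functions on $\X$. For measurability we take it to be countable. A class that is separable in the uniform norm is replaced by a countable dense subset, which changes neither $d_\F$ nor $\Rad_k$. We set $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le2$. The symbols $\epsilon_i$ denote independent uniform signs, and $|\cdot|$ denotes the Euclidean norm of a vector. Constants $c,C$ may change from line to line and are universal unless stated otherwise. The relations $\lesssim$ and $\asymp$ hide constant factors only, never logarithms.

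\begin{defn}[Rademacher complexity]\label{def:rad}
For a nonempty, uniformly bounded class $\G$, symmetric or not, and an integer $k\ge1$,
\[
 \Rad_k(\G)=\sup_{x_1,\dots,x_k\in\X}\E\sup_{f\in\G}\frac1k\sum_{i=1}^k\epsilon_if(x_i),
 \qquad \tau_k(\G)=\sqrt k\,\Rad_k(\G).
\]
The points $x_i$ may repeat.
\end{defn}

\begin{defn}[Sobolev ellipsoid]
Let $\Omega=[0,1]^d$ carry Lebesgue measure $\lambda$. Let $\psi_\xi$, $\xi\in\{0,1,\dots\}^d$, be the tensor products of the functions $1$ and $\sqrt2\cos(\pi jt)$, $j\ge1$. Put
\[
 \|g\|_{(\alpha)}^2=\sum_\xi(1+|\xi|^2)^\alpha\langle g,\psi_\xi\rangle^2,
 \qquad W^{\alpha,2}(L)=\{g:\|g\|_{(\alpha)}\le L\}.
\]
For $\alpha>0$ and $L>1$, let $\cP_\alpha(L)$ be the set of probability measures with density in $W^{\alpha,2}(L)$.
\end{defn}

\section{A complexity view of the GAN framework}

\subsection{An oracle inequality}

A GAN uses the data only through an estimate $T(f)$ of each mean $\nu f$. We do not require $T$ to be linear in $f$. Write $\|T-\nu\|_\F=\sup_{f\in\F}|T(f)-\nu f|$, and define the GAN trained on $T$ by
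\begin{equation}\label{eq:gan}
 \tilde\mu\in\argmin_{\mu\in\mu_G}\ \sup_{f\in\F}|\mu f-T(f)|.
\end{equation}
As in \cite[Theorem 2.1]{liang17}, two applications of the triangle inequality give
\begin{equation}\label{eq:oracle}
 d_\F(\tilde\mu,\nu)\le\inf_{\mu\in\mu_G}d_\F(\mu,\nu)+2\|T-\nu\|_\F .
\end{equation}
Here $\tilde\mu$ is any measurable minimizer. For an approximate minimizer, the optimization error is added on the right. It therefore suffices to study
\[
 \M_n(\cP,\F)=\inf_T\sup_{\nu\in\cP}\E\|T-\nu\|_\F,
\]
where $T$ is a possibly randomized function of $n$ independent observations from $\nu$. Lower bounds on $\M_n$ apply in particular to estimators that are distributions.

\subsection{Upper bound for arbitrary densities and discriminators}\label{sec:est}

Let $\bar\mu$ be a probability measure, the pilot. Let $\hat\nu_n'$ and $\hat\nu_n$ be the empirical measures of two independent samples of size $n$. We round each discriminator to a finite set, evaluate the rounded function on the data, and evaluate the rounding error on the pilot.

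Write $\Rad_k,\tau_k$ for the complexities of $\F$, and let $B=\tau_1=\sup_{f\in\F}\|f\|_\infty$, which we may assume positive. For $0\le j\le\lceil\log_2n\rceil$ set
\[
 \ell_j=\max\{k\le n:\tau_k\le2^jB\},\qquad v_j=\Lambda\,2^jB/\sqrt n,
\]
where $\Lambda$ is a universal constant fixed in the proof. Let $Q=(\bar\mu+\hat\nu_n')/2$. By Lemma~\ref{lem:cover} there are a set $\G_j\subset\F$ and a map $\pi_j:\F\to\G_j$ with
\begin{equation}\label{eq:net}
 \log|\G_j|\le C_0\ell_j,\qquad \sup_{f\in\F}\|f-\pi_jf\|_{L^2(Q)}\le C_0\Rad_{\ell_j}.
\end{equation}
We take the first such set in a fixed enumeration of the finite subsets of $\F$, and let $\pi_jf$ be the first nearest point. Define
\begin{equation}\label{eq:Tj}
 T_j(f)=\hat\nu_n(\pi_jf)+\bar\mu(f-\pi_jf).
\end{equation}
Finally, select the resolution from the data:
\begin{equation}\label{eq:select}
 A_j=\max_{l\ge j}\big(\|T_l-T_j\|_\F-2v_l\big)_+,\qquad
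 \hat\jmath\in\argmin_j\,(A_j+2v_j),\qquad \tilde T=T_{\hat\jmath}.
\end{equation}

\begin{thm}[Product bound]\label{thm:main}
There is a universal constant $C$ such that, for every discriminator class $\F$, all probability measures $\bar\mu,\nu$ and every $n\ge1$,
\begin{equation}\label{eq:main}
 \E\|\tilde T-\nu\|_\F\le C\min_{1\le k\le n}\Rad_k(\F)\Big(H(\bar\mu,\nu)+\sqrt{\frac kn}\Big).
\end{equation}
For every generator class, the GAN $\tilde\mu_n$ trained on $\tilde T$ has excess risk $\E\,d_\F(\tilde\mu_n,\nu)-\inf_{\mu\in\mu_G}d_\F(\mu,\nu)$ at most twice this bound.
\end{thm}

\begin{remark}
The choice $k=n$ gives the usual bound $\Rad_n(\F)$ for the empirical measure. The choice $k=1$ gives the trivial bound $B\,H(\bar\mu,\nu)$ for the pilot, plus $B/\sqrt n$. The intermediate choice $k\approx nH^2(\bar\mu,\nu)$ can be polynomially better than both. The procedure is not told $H(\bar\mu,\nu)$, so it inherits any adaptivity that the pilot has.
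\end{remark}

\begin{remark}
If $\pi_j$ is replaced by a Fourier projection and $\bar\mu$ by $\lambda$, then \eqref{eq:Tj} is the smoothed estimator of \cite{liang17}. Its general form is that of a one-step correction. Bickel and Ritov \cite{br} studied how to modify a density estimator so that it estimates a given family of means at rate $n^{-1/2}$. Covers built from an independent sample appear in \cite{bk,rst}, and \eqref{eq:select} is a Goldenshluger--Lepski rule \cite{gl}. For a related prediction problem, Hu, Peale and Reingold \cite{hpr} bound the sample complexity of a general pair of model and test class, up to polynomial factors in the accuracy. We know of no earlier bound of the form \eqref{eq:main}.
\end{remark}

The stochastic error of \eqref{eq:Tj} is an empirical process indexed by about $e^k$ functions. A union bound gives $B\sqrt{k/n}$ and loses the gain from $\Rad_k$. An entropy integral recovers that gain, but may lose a factor $\log k$. The next result loses only a constant.

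\begin{thm}[Few functions need few points]\label{thm:few}
If $\G$ is a class of at most $e^k$ bounded functions, then for every $n\ge1$,
\[
 \Rad_n(\G)\le C\sqrt{\frac kn}\;\Rad_k(\G).
\]
\end{thm}

For $n\ge k$ the reverse inequality holds with constant $1/5$, by Lemma~\ref{lem:basic}. Theorem~\ref{thm:few} is a nonlinear relative of Tomczak-Jaegermann's theorem \cite{tj} that the type 2 constant of a $k$-dimensional space can be computed, up to a constant, with $k$ vectors. Here log-cardinality replaces dimension.

\subsection{Smoothness is not needed: upper bound for Sobolev densities}

The ball $W^{\beta,2}$ is unbounded when $\beta\le d/2$. To include it, we allow an $L^2$ perturbation of a bounded class.

\begin{thm}[Sobolev densities, arbitrary discriminators]\label{thm:sobolev}
Let $k_n=\lceil n^{d/(2\alpha+d)}\rceil$. Let $\F_0$ be a discriminator class on $\Omega$, and let $\F$ be any set of functions each within $L^2(\lambda)$-distance $\delta\ge0$ of a member of $\F_0$. Then
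\[
 \M_{3n}\big(\cP_\alpha(L),\F\big)\le C_{\alpha,d,L}\;n^{-\frac\alpha{2\alpha+d}}\big(\Rad_{k_n}(\F_0)+\delta\big).
\]
In particular, the rate is at most $n^{-(\alpha+\beta)/(2\alpha+d)}$ for every discriminator class with $\Rad_k(\F)\lesssim k^{-\beta/d}$.
\end{thm}

\begin{remark}\label{rem:sobolev}
For $\F=W^{\beta,2}(1)$, let $M=\lceil n^{1/(2\alpha+d)}\rceil$ and let $\F_0$ consist of the members with frequencies $\|\xi\|_\infty\le M$. Then $\delta=2M^{-\beta}$ is admissible. Since $\psi_\xi^2\le2^d$, the Cauchy--Schwarz inequality gives
\[
 \Rad_k(\F_0)^2\le\frac{2^d}k\sum_{\|\xi\|_\infty\le M}(1+|\xi|^2)^{-\beta}.
\]
The theorem yields $n^{-(\alpha+\beta)/(2\alpha+d)}$, $\sqrt{\log n/n}$ and $n^{-1/2}$ for $\beta<d/2$, $\beta=d/2$ and $\beta>d/2$ respectively. The same bounds hold for $W^{\beta,2}(1)\cup\{\pm f_0\}$, uniformly over $\|f_0\|_\infty\le1$, because adding $\pm f_0$ increases $\Rad_k$ by at most $k^{-1/2}$.
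\end{remark}

\subsection{Minimax lower bounds}

Subtracting a constant from each discriminator does not change $d_\F$. We may therefore normalize the class so that all its members vanish at one point. For a measurable map $\Phi:\Omega\to\X$, write $\F\circ\Phi=\{f\circ\Phi:f\in\F\}$.

\begin{thm}[The product formula is sharp for every class]\label{thm:lower}
Let $\F$ be any discriminator class whose members vanish at a common point $x_0$.
\begin{enumerate}
\item[(i)] For $1\le k\le n$, let $\mathfrak P_{k,n}$ be the collection of models $\cP$ that admit an estimator $\bar\mu$, based on $n$ observations, with $\sup_{\nu\in\cP}\E H(\bar\mu,\nu)\le\sqrt{k/n}$. Then
\[
 \frac1{16}\sqrt{\frac kn}\,\Rad_k(\F)\le\sup_{\cP\in\mathfrak P_{k,n}}\M_{3n}(\cP,\F)\le C\sqrt{\frac kn}\,\Rad_k(\F).
\]
The lower bound uses only models with at most $2^k$ elements.
\item[(ii)] For all $n\ge1$, with constants depending only on $\alpha,d,L$,
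\[
 \sup_{\Phi:\Omega\to\X}\M_{3n}\big(\cP_\alpha(L),\F\circ\Phi\big)\asymp n^{-\frac\alpha{2\alpha+d}}\,\Rad_{k_n}(\F).
\]
\end{enumerate}
\end{thm}

Our estimator depends on $\F$ through the maps $\pi_j$. This dependence is necessary.

\begin{thm}[Estimators that ignore the discriminator]\label{thm:blind}
Let $0<\beta<d/2$. There are $c>0$ and $n_0$, depending only on $\alpha,\beta,d,L$, with the following property. For $n\ge n_0$ and every estimator $\nu_n$ that maps $n$ observations to a finite signed measure, there is a smooth $f_0$ with $\|f_0\|_\infty\le1$ such that the class $\F=W^{\beta,2}(1)\cup\{\pm f_0\}$ satisfies
\[
 \sup_{\nu\in\cP_\alpha(L)}\E\,d_\F(\nu_n,\nu)\ge c\,n^{-\frac\alpha{2\alpha+d-2\beta}}.
\]
Only smooth members of $\F$ are needed for this bound.
\end{thm}

\begin{remark}
The inequality $\frac\alpha{2\alpha+d-2\beta}<\frac{\alpha+\beta}{2\alpha+d}$ is equivalent to $\beta(d-2\beta)>0$. The rate in Theorem~\ref{thm:blind} is thus polynomially slower than the one in Remark~\ref{rem:sobolev}, even if $\nu_n$ is tuned with knowledge of $\alpha$, $\beta$ and $L$. This quantifies, for adversarial losses, an obstruction found by Bickel and Ritov \cite{br}: a rate-optimal density estimator cannot estimate all bounded means at the parametric rate.
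\end{remark}

\section{How well general generators and discriminators learn}

\subsection{Generators without smoothness}

The pilot can come from any method with a Hellinger guarantee. We use the following known result \cite{birge,bb}. For every finite set $\mathcal S$ of probability measures there is an estimator $\bar\mu$, based on $n$ observations, such that for every $\nu$,
\begin{equation}\label{eq:birge}
 \E H^2(\bar\mu,\nu)\le C\Big(\min_{\mu\in\mathcal S}H^2(\mu,\nu)+\frac{1+\log|\mathcal S|}n\Big).
\end{equation}

\begin{coro}\label{cor:finite}
Let $\mathcal S$ be a set of at most $e^k$ probability measures, where $1\le k\le n$. There is a GAN estimator based on $3n$ observations such that, for every $\nu$,
\[
 \E\,d_\F(\tilde\mu_n,\nu)-\inf_{\mu\in\mu_G}d_\F(\mu,\nu)
 \le C\,\Rad_k(\F)\Big(\min_{\mu\in\mathcal S}H(\mu,\nu)+\sqrt{k/n}\Big).
\]
In particular, suppose that $\cP$ has Hellinger entropy $O(\varepsilon^{-p})$ and that $\F$ has $L^2(Q)$ entropy $O(\varepsilon^{-q})$ uniformly in $Q$, with $p>0$ and $q>2$. Then
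\[
 \M_{3n}(\cP,\F)\lesssim n^{-\frac{p+q}{q(p+2)}}.
\]
\end{coro}

The last exponent is that of \eqref{eq:factor} when $p=d/\alpha$ and $q=d/\beta$.

\begin{remark}[Generator networks]
Let $\mu_\theta$ be the law of $G_\theta(Z)+\sigma\zeta$, where $\theta\in[0,1]^s$ collects the weights and $\zeta$ is an independent standard Gaussian vector. Suppose $|G_\theta(z)-G_{\theta'}(z)|\le K\|\theta-\theta'\|_\infty$ for all $z$. Convexity of $H^2$ gives $H(\mu_\theta,\mu_{\theta'})\le K\|\theta-\theta'\|_\infty/(2\sigma)$. A grid of weights therefore serves as $\mathcal S$, with $k=\lceil s\log(2+K\sqrt n/\sigma)\rceil$. If $k\le n$, the excess risk is at most
\[
 C\,\Rad_k(\F)\big(\inf_\theta H(\mu_\theta,\nu)+\sqrt{k/n}\big).
\]
Both the parametric error and the Hellinger misspecification error are multiplied by $\Rad_k(\F)$.
\end{remark}

\begin{remark}[Why logarithms matter]
Let $\F$ be the $1$-Lipschitz functions on $[0,1]^2$ that vanish at the origin. The matching theorems of \cite{akt,talagrand} give $\Rad_k(\F)\asymp\sqrt{\log k/k}$ for $k\ge2$. By Corollary~\ref{cor:finite} and Theorem~\ref{thm:lower}, the hardest model of $N$ distributions on the square has minimax Wasserstein risk of order $\sqrt{\log\log N/n}$, for $16\le N\le2^n$. A bound that lost a factor $\log n$ would here be worse than the empirical measure.
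\end{remark}

\subsection{Rates for discriminators without smoothness}

Generated samples are often compared with the data through a fixed feature extractor $\Phi$. The first part below makes no regularity assumption on it. The second part concerns the loss that measures discrepancy in the convex order.

\begin{coro}\label{cor:examples}
\begin{enumerate}
\item[(i)] Let $\mathcal U$ be the unit $\beta$-H\"older ball on $[0,1]^{d'}$, with $0<\beta<d'/2$. Uniformly over measurable maps $\Phi:\Omega\to[0,1]^{d'}$,
\[
 \M_{3n}\big(\cP_\alpha(L),\mathcal U\circ\Phi\big)\lesssim n^{-\frac{\alpha+\beta d/d'}{2\alpha+d}}.
\]
\item[(ii)] Let $d\ge5$. Let $\F_{\rm cvx}$ consist of the convex $1$-Lipschitz functions $\Omega\to[-1,1]$ and their negatives. Then
\[
 \M_{3n}\big(\cP_\alpha(L),\F_{\rm cvx}\big)\asymp n^{-\frac{\alpha+2}{2\alpha+d}}.
\]
\end{enumerate}
\end{coro}

\begin{remark}
The class $\F_{\rm cvx}$ contains the ReLU unit $(x_1-1/2)_+$, which lies in no Sobolev ball of order $3/2$. An embedding into $W^{\beta,2}$, as used for ReLU discriminators in \cite[Theorem 3.2]{liang17}, can therefore use only $\beta<3/2$. The true rate is the one for $\beta=2$.
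\end{remark}

\section{Technical Proofs}

We use symmetrization, the Efron--Stein inequality and the following standard facts \cite{lt,blm}.
\begin{itemize}
\item \emph{Contraction.} If $u_1,\dots,u_k$ are $1$-Lipschitz, then $\E\sup_f\sum_i\epsilon_iu_i(f(x_i))\le\E\sup_f\sum_i\epsilon_if(x_i)$.
\item \emph{Sudakov--Fernique.} If centered Gaussian vectors satisfy $\E(X_f-X_{f'})^2\le\E(Y_f-Y_{f'})^2$ for all $f,f'$, then $\E\max X_f\le\E\max Y_f$.
\item The expected maximum of $N$ standard Gaussian variables is at most $\sqrt{2\log N}$.
\end{itemize}
In the first two lemmas, $\G$ is any nonempty, uniformly bounded class of measurable functions, and $\Rad_k,\tau_k$ refer to $\G$.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\Rad_k$ is nonincreasing in $k$, and $N\Rad_N\le(N+k)\Rad_k$ for all $N,k\ge1$.
\item[(b)] $\tau_j\le5\tau_k$ for $j\le k$.
\item[(c)] For independent standard Gaussians $g_i$ and any points $x_i$,
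$\E\sup_{f\in\G}k^{-1/2}\sum_{i=1}^kg_if(x_i)\le5\tau_k$.
\end{enumerate}
\end{lem}

\begin{proof}
An average of $k+1$ terms is the average of its leave-one-out averages, so $\Rad_{k+1}\le\Rad_k$. The sequence $r_k=k\Rad_k$ is subadditive, and it is nondecreasing by Jensen's inequality. Hence $r_N\le\lceil N/k\rceil r_k$, which proves (a).

Given nonzero reals $a_1,\dots,a_j$, repeat the point $x_i$ exactly $p_i=\lceil3a_i^2\rceil$ times. The sum $S_i$ of the $p_i$ signs attached to $x_i$ is symmetric. Its second and fourth moments give $\E|S_i|\ge\sqrt{p_i/3}\ge|a_i|$. By contraction, Jensen's inequality over the $|S_i|$, and (a),
\[
 \E\sup_f\sum_{i\le j}\epsilon_ia_if(x_i)\le\E\sup_f\sum_{i\le j}S_if(x_i)\le\Big(k+j+3\sum_ia_i^2\Big)\Rad_k .
\]
Taking $a_i=\sqrt{k/j}$ gives (b). Taking $j=k$ and $a_i=|g_i|$, and then averaging, gives (c).
\end{proof}

The next lemma is a Sudakov-type bound in $L^4$. It is close to the entropy estimates of Mendelson and Vershynin \cite{mv} and Rudelson and Vershynin \cite{rv}. We give a direct proof. Its counting step is the disambiguation argument of Alon, Hanneke, Holzman and Moran \cite{ahhm}.

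\begin{lem}\label{lem:cover}
There is a universal integer $C_0$ such that, for every probability measure $Q$ and every $k\ge1$, the class $\G$ can be partitioned into at most $e^{C_0k}$ cells of $L^4(Q)$-diameter at most $C_0\Rad_k$.
\end{lem}

\begin{proof}
Put $\rho=\Rad_k$. If $\rho=0$, then $\Rad_1=0$ by Lemma~\ref{lem:basic}(b), and $\G$ is a single function. Let $\rho>0$, and fix $b\ge13\rho$ and $q\in(0,1]$. Suppose that $f_1,\dots,f_M\in\G$ satisfy $Q(|f_a-f_{a'}|>b)>q$ for all $a\ne a'$. We claim that
\begin{equation}\label{eq:pack}
 \log M\le Ck(\rho/b)^2\log^2(e/q).
\end{equation}
We may assume $M\ge2$.

\emph{Step 1: partial sign patterns.} Draw $x\sim Q$ and, independently, $\omega$ and $\varphi$ uniformly from $[0,2\pi]$. Give $f_a$ the label $+1$ if $\cos(\omega f_a(x)/b+\varphi)\ge1/2$, the label $-1$ if this cosine is at most $-1/2$, and the label $*$ otherwise. Say that two functions \emph{conflict} if one has label $+1$ and the other $-1$.

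Fix $x$ with $|f_a(x)-f_{a'}(x)|>b$. Modulo $2\pi$, the phase of $f_a$ is uniform and independent of $\omega$. The difference of the two phases is uniform on an interval longer than $2\pi$, so modulo $2\pi$ its density is at least $1/(4\pi)$. A conflict thus has conditional probability at least $2\cdot\frac13\cdot\frac16=\frac19$.

Make $m=\lceil18q^{-1}\log M\rceil\le20q^{-1}\log M$ independent draws of $(x,\omega,\varphi)$. Since $\binom M2e^{-mq/9}<1$, there is an outcome in which every pair conflicts at least once. Fix it, and let $\cV_0\subset\{-1,*,+1\}^m$ be the resulting set of $M$ patterns.

\emph{Step 2: shattered sets are small.} A family of patterns shatters $I\subset\{1,\dots,m\}$ if every vector in $\{-1,+1\}^I$ is the restriction of a member. Let $v\ge1$ be the largest size of a set $I$ shattered by $\cV_0$. By contraction,
\[
 \frac v2\le\E\sup_{f\in\G}\sum_{i\in I}\epsilon_i\cos\big(\omega_if(x_i)/b+\varphi_i\big)\le\frac{2\pi}b\,v\,\Rad_v .
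\]
So $\Rad_v\ge b/(4\pi)>\rho$, which forces $v<k$. Lemma~\ref{lem:basic}(b) now gives
\begin{equation}\label{eq:vc}
 v\le(20\pi)^2k(\rho/b)^2 .
\end{equation}

\emph{Step 3: counting.} Let $s(\cV)$ be the number of sets shattered by a family $\cV$. It is at least one if $\cV$ is nonempty. Let $\cV^{i,\pm}$ consist of the members whose $i$th entry is $\pm1$. A set shattered by either subfamily omits $i$. If both shatter $I$, then $\cV$ shatters $I$ and $I\cup\{i\}$. Hence
\[
 s(\cV^{i,+})+s(\cV^{i,-})\le s(\cV).
\]

Encode $h\in\cV_0$ as follows. Start with $\cV=\cV_0$ and scan $i=1,\dots,m$. Predict the sign $y$ with the larger $s(\cV^{i,y})$, choosing $+1$ in a tie. If $h_i=-y$, record $i$ and replace $\cV$ by $\cV^{i,-y}$. Otherwise leave $\cV$ unchanged. The family always contains $h$, and each record at least halves $s(\cV)$. The number of records is therefore at most
\[
 \log_2s(\cV_0)\le\log_2\sum_{i\le v}\binom mi\le2v\log(em/v).
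\]
The set of records determines the whole run. Flipping the predictions at the recorded positions gives a sign vector that agrees with $h$ wherever $h_i\ne*$. Conflicting patterns thus have different records. With $u=\min\{m,\lfloor2v\log(em/v)\rfloor\}\ge v$, we get
\[
 \log M\le u\log(em/u)\le2v\log^2(em/v).
\]
So $t=(\log M)/v$ satisfies $t\le2\log^2(20et/q)$, which implies $t\le C\log^2(e/q)$. Together with \eqref{eq:vc}, this proves \eqref{eq:pack}.

\emph{Step 4: combining levels.} A maximal family as in \eqref{eq:pack} induces a partition of $\G$ in which any two members of a cell satisfy $Q(|f-f'|>2b)\le2q$. Apply this with $b_j=13\rho2^j$ and $q_j=2^{-5j}$ for each $j\ge0$. The $j$th partition has log-cardinality at most $Ck4^{-j}(j+1)^2$. Only finitely many of them are nontrivial, and their common refinement has at most $e^{Ck}$ cells. Within a cell of the refinement,
\[
 Q|f-f'|^4\le(2b_0)^4+\sum_{j\ge0}(2b_{j+1})^4\,2q_j\le C\rho^4.\qedhere
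\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Put $\tau=\tau_k(\G)$, which we may assume positive. For a finitely supported probability measure $P$, let $(X^P_f)_{f\in\G}$ be centered Gaussian with covariance $P(ff')$, and put $\gamma(P)=\E\max_fX_f^P$. Fix $x_1,\dots,x_n$ and let $Q$ be their empirical measure. By Jensen's inequality,
\[
 \E\max_f n^{-1/2}\sum_i\epsilon_if(x_i)\le\sqrt{\pi/2}\;\gamma(Q).
\]
It suffices to show $\gamma(Q)\le C\tau$. Let $Q_k$ be the empirical measure of $k$ independent draws from $Q$. Lemma~\ref{lem:basic}(c) gives $\gamma(Q_k)\le5\tau$ for every outcome. We compare the two Gaussian processes.

Choose $S$ with $2^S\le k<2^{S+1}$. For $0\le s\le S$, Lemmas~\ref{lem:cover} and~\ref{lem:basic}(b) give a partition $\cA_s$ of $\G$ with $\log|\cA_s|\le C2^s$ and cells of $L^4(Q)$-diameter at most $C\tau2^{-s/2}$. Let $\cA_{-1}$ be the trivial partition and $\cA_{S+1}$ the partition into singletons. Then $\log|\cA_{S+1}|\le2^{S+1}$. For $0\le s\le S$ define
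\[
 b_s=\tau2^{-s/2}(k/2^s)^{1/6},\qquad
 U_s=\max_{f,f'\in\G}\,(Q-Q_k)\min\{(f-f')^2,b_s^2\}\ \ge0 .
\]
The map $z\mapsto\min\{z^2,b_s^2\}$ is $2b_s$-Lipschitz. Symmetrization and contraction give
\[
 \E U_s\le8b_s\Rad_k(\G)=8\tau^22^{-s}(2^s/k)^{1/3}.
\]
If $f,f'$ share a cell of $\cA_s$, then $h=f-f'$ satisfies
\[
 Qh^2\le Q\min\{h^2,b_s^2\}+b_s^{-2}Qh^4\le Q_kh^2+U_s+C\tau^22^{-s}(2^s/k)^{1/3}.
\]
Let $\Delta_s^2$ be the sum of the last two terms, so that
\begin{equation}\label{eq:Delta}
 \E\Delta_s\le C\tau2^{-s/2}(2^s/k)^{1/6}.
\end{equation}
Put $\Delta_{-1}=10\tau$, which bounds $\|f-f'\|_\infty\le2\Rad_1(\G)$ for all pairs. Then, for every $-1\le s\le S$,
\begin{equation}\label{eq:compare}
 Q(f-f')^2\le Q_k(f-f')^2+\Delta_s^2\qquad\text{if $f,f'$ share a cell of }\cA_s .
\end{equation}

Condition on $Q_k$. Take independent standard Gaussians $\zeta_{s,A}$, $A\in\cA_s$, independent of $X^{Q_k}$. With $\cA_s(f)$ the cell containing $f$, set
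\[
 Y_f=X_f^{Q_k}+\sum_{s=0}^{S+1}\Delta_{s-1}\,\zeta_{s,\cA_s(f)} .
\]
For $f\ne f'$, let $s\ge0$ be the first level at which they lie in different cells. They share a cell of $\cA_{s-1}$, so by \eqref{eq:compare},
\[
 \E(Y_f-Y_{f'})^2\ge Q_k(f-f')^2+2\Delta_{s-1}^2\ge Q(f-f')^2 .
\]
The Sudakov--Fernique inequality yields
\[
 \gamma(Q)\le\gamma(Q_k)+\sum_{s=0}^{S+1}\Delta_{s-1}\sqrt{2\log|\cA_s|}.
\]
Average over $Q_k$ and use \eqref{eq:Delta} to obtain
$\gamma(Q)\le C\tau+C\tau\sum_{s=0}^S(2^s/k)^{1/6}\le C\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $H=H(\bar\mu,\nu)$ and fix $k\le n$. By \eqref{eq:Tj},
\begin{equation}\label{eq:split}
 T_j(f)-\nu f=(\hat\nu_n-\nu)(\pi_jf)+(\bar\mu-\nu)(f-\pi_jf).
\end{equation}

\emph{The rounded discriminator.} Condition on the first sample, which fixes the sets $\G_j$. Let $S_j=\max_{f\in\G_j}|(\hat\nu_n-\nu)f|$. The class $\G_j\cup-\G_j\subset\F$ has at most $e^{(C_0+1)\ell_j}$ members. Symmetrization, Theorem~\ref{thm:few} and Lemma~\ref{lem:basic}(a) give
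\[
 \E S_j\le C_1\tau_{\ell_j}/\sqrt n\le C_12^jB/\sqrt n
\]
with $C_1$ universal. Set $\Lambda=C_1+1$. Changing one observation changes $S_j$ by at most $2B/n$, so $\operatorname{Var}S_j\le B^2/n$. Using $(y-a)_+\le y^2/(4a)$ with $a=2^jB/\sqrt n$, we find that $Z=\max_j(S_j-v_j)_+$ satisfies
\begin{equation}\label{eq:Z}
 \E Z\le\sum_{j\ge0}\frac{B}{4\cdot2^j\sqrt n}\le\frac B{\sqrt n}\le5\sqrt{\frac kn}\,\Rad_k .
\end{equation}

\emph{The rounding error.} Let $p,\bar p$ be the densities of $\nu,\bar\mu$ with respect to $\nu+\bar\mu$, and let $E=\{p>4\bar p\}$. This set does not depend on the samples. On $E$ we have $|p-\bar p|\le p\le4(\sqrt p-\sqrt{\bar p})^2$, so $\nu(E)\le4H^2$. Off $E$ we have $|p-\bar p|\le3\sqrt{\bar p}\,|\sqrt p-\sqrt{\bar p}|$. For every bounded $h$, therefore,
\[
 |(\bar\mu-\nu)h|\le3H\|h\|_{L^2(\bar\mu)}+\nu(1_E|h|).
\]
Put $W=\sup_{f,f'\in\F}(\nu-\hat\nu_n')(1_E|f-f'|)\ge0$. For $h=f-\pi_jf$ we have
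\[
 \nu(1_E|h|)\le W+\hat\nu_n'(E)^{1/2}\|h\|_{L^2(\hat\nu_n')}.
\]
Together with \eqref{eq:net}, this gives
\begin{equation}\label{eq:bias}
 \sup_{f\in\F}|(\bar\mu-\nu)(f-\pi_jf)|\le\sqrt2\,C_0\Rad_{\ell_j}\big(3H+\hat\nu_n'(E)^{1/2}\big)+W .
\end{equation}
Here $\E\,\hat\nu_n'(E)^{1/2}\le2H$. After symmetrization, only the $N=n\hat\nu_n'(E)$ observations that fall in $E$ contribute to $W$. By contraction and Lemma~\ref{lem:basic}(a), reading $N\Rad_N$ as $0$ when $N=0$,
\begin{equation}\label{eq:W}
 \E W\le\frac4n\,\E[N\Rad_N]\le4\Big(4H^2+\frac kn\Big)\Rad_k\le C\Big(H+\sqrt{\frac kn}\Big)\Rad_k .
\end{equation}

\emph{Selection.} Let $e_j$ be the right side of \eqref{eq:bias} plus $Z$. By \eqref{eq:split}, $\|T_j-\nu\|_\F\le e_j+v_j$ for all $j$. The $e_j$ are nonincreasing and the $v_j$ are increasing, so $A_j\le2e_j$. If $\hat\jmath\ge j$, then $\|\tilde T-T_j\|_\F\le A_j+2v_{\hat\jmath}$. If $\hat\jmath<j$, then $\|\tilde T-T_j\|_\F\le A_{\hat\jmath}+2v_j$. By the choice of $\hat\jmath$, both bounds are at most $2(A_j+2v_j)$. Hence
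\[
 \|\tilde T-\nu\|_\F\le5(e_j+v_j)\qquad\text{for every }j .
\]
Take the smallest $j\ge0$ with $\tau_k\le2^jB$. It lies in the allowed range because $\tau_k\le\sqrt k\,B$. Then $\ell_j\ge k$, so $\Rad_{\ell_j}\le\Rad_k$. Also $2^jB\le\max\{B,2\tau_k\}\le5\tau_k$, so $v_j\le5\Lambda\sqrt{k/n}\,\Rad_k$. Taking expectations and using \eqref{eq:Z}--\eqref{eq:W} proves \eqref{eq:main}. The statement about the GAN follows from \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
Let $g$ be the density of $\nu$. From the first $n$ observations form the series estimator with frequencies $\|\xi\|_\infty\le M=\lceil n^{1/(2\alpha+d)}\rceil$. Let $\bar g$ be its $L^2$ projection onto the closed convex set of probability densities. Projection does not increase the distance to $g$, so
\[
 \E\|\bar g-g\|_2^2\le2^d(M+1)^d/n+L^2M^{-2\alpha}\lesssim n^{-\frac{2\alpha}{2\alpha+d}}.
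\]
Replace each remaining observation, independently with probability $1/2$, by a uniform point. This produces a sample from the measure $\nu^\circ$ with density $(1+g)/2$. Use as pilot the measure $\bar\mu^\circ$ with density $(1+\bar g)/2$. Both densities are at least $1/2$, so $H^2(\bar\mu^\circ,\nu^\circ)\le\|\bar g-g\|_2^2/8$.

Let $T^\circ$ be the estimator of Theorem~\ref{thm:main} for $\F_0$ and this pilot. For each $f\in\F$ fix $f^\flat\in\F_0$ with $\|f-f^\flat\|_2\le\delta$, and set
\[
 T(f)=2T^\circ(f^\flat)-\lambda f^\flat+\int(f-f^\flat)\,\bar g\,d\lambda .
\]
Then $\|T-\nu\|_\F\le2\|T^\circ-\nu^\circ\|_{\F_0}+\delta\|\bar g-g\|_2$. Apply \eqref{eq:main} conditionally on $\bar g$ with $k=k_n\le n$, and take expectations.
\end{proof}

The lower bounds use a form of Assouad's argument that applies to any norm.

\begin{lem}\label{lem:assouad}
Let $P_i^\pm$, $1\le i\le k$, be probability measures, and let $0<\eta\le\min\{1,\frac12\sqrt{k/N}\}$. For $w\in\{-1,+1\}^k$ put
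\[
 \nu_w=\frac1k\sum_{i=1}^k\Big(\frac{1+\eta w_i}2P_i^++\frac{1-\eta w_i}2P_i^-\Big).
\]
Then
\[
 \M_N(\{\nu_w\},\F)\ge\frac\eta{4k}\,\E\Big\|\sum_{i=1}^k\epsilon_i(P_i^+-P_i^-)\Big\|_\F .
\]
\end{lem}

\begin{proof}
Draw $w$ uniformly. Generate each observation by drawing a uniform index $i$, then a sign with mean $\eta w_i$, then a point from the corresponding $P_i^\pm$. Condition on the indices, and let $N_i$ be the number equal to $i$. The two possible laws of the $N_i$ signs attached to $i$ have Hellinger affinity $(1-\eta^2)^{N_i/2}$. Their total variation distance $t_i$ is thus at most $\eta\sqrt{N_i}$.

These two laws share a component of mass $1-t_i$. We can therefore generate the signs by first declaring $i$ \emph{erased} with probability $1-t_i$, and in that case drawing them from a law that does not depend on $w_i$. The set $I$ of erased indices is independent of $w$. Given $I$, the data and $(w_i)_{i\notin I}$, the signs $(w_i)_{i\in I}$ remain uniform. Pairing them with their negatives and using the triangle inequality gives, for any estimator $T$,
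\[
 \E\|T-\nu_w\|_\F\ge\frac\eta{2k}\,\E\Big\|\sum_{i\in I}w_i(P_i^+-P_i^-)\Big\|_\F .
\]
The probability that $i\in I$ is the same for all $i$, and it is at least $1-\eta\sqrt{N/k}\ge1/2$. Jensen's inequality over $I$ completes the proof.
\end{proof}

We also use the usual family of bumps. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$ and $\int\phi=0$, and put $\kappa=\int\phi^2$. Divide $\Omega$ into $D=m^d$ equal cubes, and let $\phi_i$ be the copy of $\phi$ dilated and translated to the $i$th cube. For $s\ge0$ and $a\in\mathbb R^D$,
\begin{equation}\label{eq:bump}
 \Big\|\sum_ia_i\phi_i\Big\|_{(s)}\le C_{s,d}\,m^s|a|/\sqrt D .
\end{equation}
For integer $s$ this follows from the disjoint supports and the identity $\|u\|_{(s)}^2=\int u\,(1-\pi^{-2}\nabla^2)^su$ for $u\in C_c^\infty((0,1)^d)$. H\"older's inequality on the coefficients extends it to real $s$. Since the $\phi_i$ have mean zero, there is $c_0=c_0(\alpha,d,L)\in(0,1/4]$ such that all the measures
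\begin{equation}\label{eq:family}
 d\nu_w=\Big(1+\eta\sum_iw_i\phi_i\Big)d\lambda,\qquad\eta=c_0m^{-\alpha},\quad w\in\{-1,+1\}^D,
\end{equation}
belong to $\cP_\alpha(L)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) For the upper bound, compute the pilot from $n$ observations and apply Theorem~\ref{thm:main} to the other $2n$. For the lower bound, fix $x_1,\dots,x_k$ and apply Lemma~\ref{lem:assouad} with $N=3n$, $P_i^+=\delta_{x_i}$, $P_i^-=\delta_{x_0}$ and $\eta=\frac14\sqrt{k/n}$. By data processing, each $\nu_w$ is within Hellinger distance $\eta$ of the measure obtained by setting $w=0$. So $\{\nu_w\}\in\mathfrak P_{k,n}$, with a constant pilot. The supremum over the points gives the bound $\frac\eta4\Rad_k(\F)$.

(ii) The upper bound follows from Theorem~\ref{thm:sobolev}, since $\Rad_k(\F\circ\Phi)\le\Rad_k(\F)$. For the lower bound, take $m=\lceil n^{1/(2\alpha+d)}\rceil$ in \eqref{eq:family}, so that $\eta\le\frac14\sqrt{D/n}$. This family has the form in Lemma~\ref{lem:assouad}, where $P_i^\pm$ has density $D(1\pm\phi_i)$ on the $i$th cube. Hence every discriminator class $\F'$ on $\Omega$ satisfies
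\begin{equation}\label{eq:sobolev-lower}
 \M_{3n}\big(\cP_\alpha(L),\F'\big)\ge\frac\eta2\,\E\sup_{f\in\F'}\sum_{i=1}^D\epsilon_i\int f\phi_i\,d\lambda .
\end{equation}
Given $x_1,\dots,x_D\in\X$, let $\Phi=x_i$ on $\{\phi_i>0\}$ and $\Phi=x_0$ elsewhere. Then $\int(f\circ\Phi)\phi_i\,d\lambda=D^{-1}f(x_i)\int\phi_+$. The supremum of \eqref{eq:sobolev-lower} over these maps is at least $\frac\eta2(\int\phi_+)\Rad_D(\F)$. Finally, $\eta\asymp n^{-\alpha/(2\alpha+d)}$ and $k_n\le D\le2^dk_n$, so Lemma~\ref{lem:basic}(b) gives $\Rad_D(\F)\ge\frac152^{-d/2}\Rad_{k_n}(\F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
In this proof $c$ depends on $\alpha,\beta,d,L$. Use \eqref{eq:family} with $m=\lceil n^{1/(2\alpha+d-2\beta)}\rceil$, and take $n$ so large that $m^\beta\ge16$. Note that $n\eta^2\le m^{d-2\beta}$. Put $f_w=\sum_iw_i\phi_i$ and $\hat w_i=D\,\nu_n\phi_i/(\kappa\eta)$. For every $a\in\mathbb R^D$,
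\[
 (\nu_n-\nu_w)\sum_ia_i\phi_i=\frac{\kappa\eta}D\langle a,\hat w-w\rangle .
\]
Taking $a=w$, and then optimizing over $a$ with the help of \eqref{eq:bump}, gives
\begin{equation}\label{eq:two}
 |(\nu_n-\nu_w)f_w|=\kappa\eta\Big|1-\frac{\langle w,\hat w\rangle}D\Big|,
 \qquad d_{W^{\beta,2}(1)}(\nu_n,\nu_w)\ge\frac{c\,\eta\,|\hat w-w|}{m^\beta\sqrt D}.
\end{equation}

Draw $w$ uniformly. The likelihood factors over the cubes, so the $w_i$ are independent given the data. Let $\bar w$ be their posterior mean. By Pinsker's inequality in each coordinate, $\frac12\E|\bar w|^2$ is at most the mutual information between $w$ and the data. That information is at most $n\max_w{\rm KL}(\nu_w\|\lambda)\le n\eta^2$. Hence every data-dependent unit vector $u$ satisfies
\[
 \E\langle w,u\rangle^2\le1+\E|\bar w|^2\le1+2n\eta^2\le3m^{d-2\beta}.
\]
Take $u$ in the direction of $\hat w$. By Markov's inequality, with probability at least $3/4$,
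\[
 \langle w,\hat w\rangle\le4m^{-\beta}\sqrt D\,|\hat w| .
\]
Consider this event. If $\langle w,\hat w\rangle\le D/2$, the first quantity in \eqref{eq:two} is at least $\kappa\eta/2$. Otherwise $|\hat w|\ge m^\beta\sqrt D/8\ge2|w|$, so $|\hat w-w|\ge m^\beta\sqrt D/16$, and the second quantity is at least $c\eta$.

The larger of the two quantities thus has expectation at least $c\eta$ on average over $w$, and hence for some fixed $w$. Take $f_0=f_w$ and $\nu=\nu_w$, and note that $\eta\asymp n^{-\alpha/(2\alpha+d-2\beta)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Use the pilot \eqref{eq:birge} in Theorem~\ref{thm:main}. For the second statement, take $k=\lceil n^{p/(p+2)}\rceil$, and let $\mathcal S$ be a Hellinger net of $\cP$ with at most $e^k$ points and radius $O(k^{-1/p})=O(\sqrt{k/n})$. Dudley's entropy integral, truncated at $k^{-1/q}$, gives $\Rad_k(\F)\lesssim k^{-1/q}$. The product $k^{-1/q}\sqrt{k/n}$ has the stated order.
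\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In the uniform norm, $\mathcal U$ has entropy $O(\varepsilon^{-d'/\beta})$ \cite{kt} and $\F_{\rm cvx}$ has entropy $O(\varepsilon^{-d/2})$ \cite{bronshtein}. Both exponents exceed $2$. The truncated entropy integral gives $\Rad_k(\mathcal U\circ\Phi)\le\Rad_k(\mathcal U)\lesssim k^{-\beta/d'}$ and $\Rad_k(\F_{\rm cvx})\lesssim k^{-2/d}$. Theorem~\ref{thm:sobolev} yields both upper bounds.

For the lower bound in (ii), choose $c_1,c_2>0$, depending only on $d$, so small that
\[
 f_\epsilon(x)=c_1\Big(|x|^2+c_2m^{-2}\sum_i\epsilon_i\phi_i(x)\Big)
\]
belongs to $\F_{\rm cvx}$ for all $m$ and all signs. Insert $f_\epsilon$ in \eqref{eq:sobolev-lower}. The contribution of $|x|^2$ has mean zero, and the rest equals $\frac12\eta c_1c_2\kappa m^{-2}\asymp n^{-(\alpha+2)/(2\alpha+d)}$.
\end{proof}

\end{document}
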